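# Learning Synthetic Control Models under Unrestricted Serial Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic Control (SC) methods are increasingly applied to panels in which many units share one large donor pool. We show that a large number of units can replace restrictions on the serial covariance of the errors. Each unit has its own donor weights. The errors are independent across units, are linear in independent symmetric sub-Gaussian innovations, and share an unknown $T\times T$ covariance that may be any positive definite matrix.

Suppose that $m$ units remain untreated for all $T$ periods, as late adopters do, and that $m$ exceeds $T$ by logarithmic factors. We compare one-step counterfactual forecasts with those of an oracle that knows both the weights and the covariance. Our relative excess risk, capped at one and averaged over dates, is $O(d\ell/T+T/m)$. Here $d$ is the complexity of one SC fit with known covariance and $\ell$ is a logarithmic signal-to-noise ratio. The donors need no eigenvalue, stationarity or factor condition, and the rate is minimax up to $\ell$. Simplex weights require one convex fit per unit, while sparse weights require a subset search.

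For simultaneous adoption, we recover sparse weights by linear programming, nearly as accurately as if the covariance were known. This requires that linear contrasts nearly separate the donors and that each donor serves at most a small fraction of the units.

## 1 Introduction

The Synthetic Control method (Abadie and Gardeazabal, 2003; Abadie et al., 2010) predicts the untreated outcome of a unit by a weighted combination of control units, called donors. The weights minimize a pre-treatment discrepancy in a metric chosen by the analyst. If the errors had a known covariance $\Gamma$ over time, one would use the metric $\Gamma^{-1}$, and would also predict the next error from the earlier ones. A single time series, however, cannot reveal an unrestricted $\Gamma$.

Disaggregated data offer many series. Shen, Song and Abadie (2025) study 2,674 treated counties with 438 donors and 147 pre-treatment periods. They write the SC problems as one multivariate regression, fit it by the Multivariate Square-root Lasso, and seek guarantees that leave the time dependence unrestricted. Their bounds do not settle this question. With $n$ donors and $T$ periods, their explicit bound is proportional to a tuning parameter that does not vanish when $n\ge T$. It also assumes that a curvature constant is positive, although that constant is an infimum over a cone of a ratio that tends to zero along every ray.

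There are two obstacles. Firstly, good weights require a good metric, and the metric must be learned from the residuals of good weights. Secondly, every new unit brings new parameters, as in Neyman and Scott (1948), so residual covariances stay biased however many units there are.

We overcome both obstacles when the errors are independent across units, have a common covariance, and are linear in independent symmetric sub-Gaussian innovations. The paper makes four contributions.

First, we propose *annealed synthetic control*. It fits outcomes that have been perturbed with noise, and estimates $\Gamma$ from the residuals of the unperturbed outcomes. The joint problem in the weights and $\Gamma$ is not convex. Nevertheless, the procedure needs no consistent starting value, and it fits each unit at most once.

Second, we bound the counterfactual error under staggered adoption, a setting that Shen et al. (2025) leave open. Suppose that $m$ units are still untreated at date $T$, with $m$ larger than $T$ by logarithmic factors. Then the capped relative excess risk, averaged over dates, is $O(d\ell/T+T/m)$. For $k$-sparse weights, $d=k\log(en/k)$. For simplex weights and whitened donors of bounded mean square, $d=O(\sqrt{T\log n}+\log n)$.

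Third, we prove that both terms are necessary, up to the logarithmic factor $\ell$. In particular, no method can approach the oracle for all $\Gamma$ unless there are many more units than periods.

Finally, we return to simultaneous adoption. Under conditions on donor separation and donor sharing, we bound the errors of sparse weights and of the Average Treatment Effect on the Treated (ATT). For independent Gaussian donors, the noise enters through a trimmed harmonic mean of its eigenvalues. This accommodates unit roots, explosive roots and a number of latent factors proportional to $T$.

## 2 Related Work

**Synthetic control with many units.** Abadie and L'Hour (2021) penalize unit-level fits. Cao and Lu (2019) and Ben-Michael et al. (2022) treat staggered adoption, and Arkhangelsky et al. (2021) combine unit weights with time weights. Abadie and Shang (2026) describe the weights attainable as the metric varies. Chen (2023) views SC as online regression and obtains guarantees on average over the treatment date, a criterion that we adopt. His results need no stochastic model, but the regret is linear in $n$ and any transformation of the outcomes is specified in advance. Our benchmark uses the best time-varying filter, which has order $T^2$ unknown coefficients.

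**Regression with an unknown error covariance.** Kiefer (1980) and Hausman and Kuersteiner (2008) study feasible generalized least squares (GLS) with unrestricted serial covariance and common slopes. Jain and Tewari (2015) and Chen and Banerjee (2017) analyze alternating estimation on fresh batches, again with coefficients shared across the independent replicates. With unit-specific slopes, Arellano and Bonhomme (2012) obtain identification by restricting the serial dependence. Rothman et al. (2010) and Molstad (2021) address covariance across responses. Massias et al. (2018) estimate a covariance across observations through a smoothed nuclear-norm loss. We know of no earlier oracle bound that allows an unrestricted serial covariance together with unit-specific high-dimensional weights and an arbitrary design.

**Techniques.** Adding noise to preserve information after a fit is used in selective inference (Tian and Taylor, 2018). Repeatedly tightening an upper bound on a covariance appears in Kamath et al. (2019). We use the small-ball method of Koltchinskii and Mendelson (2015). Our forecaster is a variant of the multiplicative updates of Cesa-Bianchi et al. (2007) and Gaillard et al. (2014). The weight estimator combines optimized contrasts (Juditsky and Nemirovski, 2011; Javanmard and Montanari, 2014) with the resistance of $\ell_1$ regression to sparse outliers (Candès and Tao, 2005).

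## 3 Problem Setup

There are $T\ge2$ periods and $n\ge2$ donors, which are never treated. Their paths $x_1,\dots,x_n$ are the columns of a fixed matrix $X\in\mathbb R^{T\times n}$. Every other unit $i$ has an adoption date $\tau_i$ and an untreated path $y_i=(Y_{i,1}(0),\dots,Y_{i,T}(0))'$. The $m$ units with $\tau_i>T$ are the *reference units*. Under simultaneous adoption at $T+1$, these are all the treated units.

**Assumption 3.1 (Adoption).** We observe $Y_{i,t}=Y_{i,t}(0)$ for $t<\tau_i$. The adoption dates are independent of the errors in (1) below.

We condition throughout on which units are reference units.

**Assumption 3.2 (Weights).** For every unit,
$$y_i=X\theta_i+e_i,\qquad \theta_i\in\mathcal C,\tag{1}$$
where $\theta_i$ is fixed. The known set $\mathcal C$ is either the simplex $\{\theta\ge0:\|\theta\|_1=1\}$ or the sparse class $\{\theta:\|\theta\|_0\le k,\ \|\theta\|_1\le1\}$, with $1\le k\le n$.

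**Assumption 3.3 (Errors).** We have $e_i=Lz_i$, where $L$ is an unknown lower triangular matrix with positive diagonal. The innovations $z_{i,t}$ are independent over $i$ and $t$. They are symmetric, have variance one, and satisfy $\mathbb E e^{\lambda z_{i,t}}\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$ and a known $\sigma$.

The covariance $\Gamma=LL'$ is unrestricted. In particular, the errors may be independent copies of any nondegenerate centered Gaussian vector.

An oracle that knows $\theta_i$ and $\Gamma$ forecasts $Y_{i,t}(0)$ by
$$Y^*_{i,t}=(X\theta_i)_t+\sum_{t'<t}L_{tt'}z_{i,t'},$$
with error variance $\omega_t^2=L_{tt}^2$. Let $\widehat Y_{i,t}$ be any forecast based on $X$, other units and the untreated past of unit $i$. Its conditional mean squared error is $\omega_t^2+(\widehat Y_{i,t}-Y^*_{i,t})^2$. We therefore study
$$\mathcal R_i=\frac1T\sum_{t=1}^T\mathbb E\min\left\{1,\frac{(\widehat Y_{i,t}-Y^*_{i,t})^2}{\omega_t^2}\right\}.\tag{2}$$
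Term $t$ is the capped relative excess risk for the first treatment effect of a unit that adopts at date $t$.

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_V^2=v'Vv$, and $\preceq$ for the positive semidefinite order. The constants $c,C>0$ depend only on $\sigma$ and may change between occurrences. Numbered constants stay fixed. Define
$$B=\max_{\theta,\vartheta\in\mathcal C}\|X(\theta-\vartheta)\|_{\Gamma^{-1}},\qquad \ell=1+\log(1+B^2),$$
$$d=\begin{cases}B\sqrt{\log n}+\log n&\text{for the simplex},\\ k\log(en/k)&\text{for the sparse class}.\end{cases}$$
None of our procedures needs to know $B$. The Stein loss of a covariance estimate is
$$\mathcal D(\widehat\Gamma)=\operatorname{tr}(\widehat\Gamma^{-1}\Gamma)-\log\det(\widehat\Gamma^{-1}\Gamma)-T.$$

## 4 Methodology

A natural approach alternates between fitting the weights in a metric $V$ and replacing $V$ by the inverse residual covariance. This can fail immediately. If the weight on donor $j$ is unconstrained at every unit's optimum, all residuals are orthogonal to $Vx_j$, and their covariance is singular. We prevent this by concealing part of the error from the fit.

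The constants $C_0,\gamma,\eta_0,\alpha,c_2,C_2$ below depend only on $\sigma$ and are chosen in the proofs. Set
$$b=\lceil C_0\{T+\log(mn)\}\rceil,\qquad K=\lfloor m/(2b)\rfloor .$$

**Algorithm 1 (Annealed synthetic control).** Split the reference units into batches $J_0,\dots,J_{K-1}$ of size $b$ and a final batch $J_K$ containing the rest. For $r=0,\dots,K$:

1. If $r=0$, set $\widehat\theta_i$ to a fixed point of $\mathcal C$ for $i\in J_0$. Otherwise draw independent $g_i\sim N(0,\Gamma_{r-1})$ and solve
$$\widehat\theta_i\in\arg\min_{\theta\in\mathcal C}\|y_i+g_i-X\theta\|^2_{\Gamma_{r-1}^{-1}},\qquad i\in J_r.\tag{3}$$
2. Set $S_r=|J_r|^{-1}\sum_{i\in J_r}(y_i-X\widehat\theta_i)(y_i-X\widehat\theta_i)'$ and $\Gamma_r=\gamma S_r$.

Return $\widehat\Gamma=S_K$. If some $S_r$ is singular, stop and return $I$.

The added noise keeps $\Gamma_r$ above $\Gamma$. In turn, this keeps the squared fitting errors of order $d$ in the current metric. Errors of that size can sustain an inflated covariance in only about $d$ directions.

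Next, let $\widehat\Gamma=\widehat L\widehat L'$ be the Cholesky factorization, and define the causal filter $A=\widehat L^{-1}/(4\sqrt\gamma)$. Put $f^\vartheta=AX\vartheta$, and let $\widehat B$ be the diameter of $AX\mathcal C$. Choose a finite set $\mathcal N\subset\mathcal C$ and a step size $\eta$ as follows.

- For the simplex, $\mathcal N$ is the set of vertices and $\eta=\min\{\eta_0,\sqrt{\log n}/\widehat B\}$.
- For the sparse class, $\eta=\eta_0$. For each set of $k$ donors, take a maximal 1-separated set, in the seminorm $\|AX\cdot\|$, of the weights supported there. Let $\mathcal N$ be the union of these sets.

Write $\psi(x)=\max\{-1,\min(x,1)\}$.

**Algorithm 2 (Counterfactual forecasts).** For a non-reference unit $i$, start from $w_1(\vartheta)=1/|\mathcal N|$. At date $t$:

1. Find the unique $\widehat f_t$ with $\sum_{\vartheta\in\mathcal N}w_t(\vartheta)\tanh\{\eta(\widehat f_t-f_t^\vartheta)\}=0$.
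2. Output $\widehat Y_{i,t}=A_{tt}^{-1}\{\widehat f_t-\sum_{t'<t}A_{tt'}Y_{i,t'}(0)\}$.
3. Given $Y_{i,t}(0)$, set $\psi_t=\psi\{\widehat f_t-(Ay_i)_t\}$ and
$$w_{t+1}(\vartheta)=w_t(\vartheta)\big[1+\psi_t\tanh\{\eta(\widehat f_t-f_t^\vartheta)\}\big].$$

For the simplex, Algorithm 1 solves at most $m$ ordinary SC quadratic programs. Algorithm 2 solves one monotone scalar equation per date. For the sparse class, the cost of both algorithms is exponential in $k$.

When the weights themselves are of interest, the donors must be distinguishable. For the sparse class, let $\mu=c_2/\{k\sqrt{\log(mn)}\}$ and
$$\mathcal H_j=\{h\in\mathbb R^T:h'x_j=1,\ |h'x_{j'}|\le\mu\text{ for all }j'\ne j\}.$$

**Algorithm 3 (Sparse weights).** Split the reference units at random into two halves, and draw $K$ disjoint random batches of size $b$ from the first half. Start from $\widehat\theta_i=0$ for all units and $\rho=1$. For each batch $J$ in turn, write $\widehat e_i=y_i-X\widehat\theta_i$ and do the following.

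1. For each donor $j$, solve the linear program $h_j\in\arg\min_{h\in\mathcal H_j}\sum_{i\in J}|h'\widehat e_i|$.
2. Let $b\widehat\nu_j$ be the sum of $|h_j'\widehat e_i|$ over $J$, omitting the $\lfloor2\alpha b\rfloor$ largest terms. Set $\rho^+=C_2\sqrt{\log(mn)}\,(\max_j\widehat\nu_j+\mu k\rho)$.
3. For every unit in a later batch or in the second half, replace each $\widehat\theta_{i,j}$ by $\widehat\theta_{i,j}+h_j'\widehat e_i$. Set the result to zero if its absolute value is at most $\rho^+/2$. Then replace $\rho$ by $\rho^+$.

Keep the estimates for the second half, and repeat with the halves exchanged.

## 5 Statistical Guarantees

Assumptions 3.1–3.3 hold throughout this section. We first bound the error of the learned covariance.

**Theorem 1 (Covariance Estimation Error).** *There is a constant $C_1$ with the following property. Suppose that*
$$m\ge C_1\{T+\log(mn)\}\,\ell\log T.\tag{4}$$
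*Then there is an event $\mathcal E$ of probability at least $1-1/m$, determined by the reference units and the added noise, on which $\widehat\Gamma\succeq\Gamma/\gamma$. Moreover,*
$$\mathbb E\{\mathcal D(\widehat\Gamma)\mathbf 1_{\mathcal E}\}\le C\left(d\ell+\frac{T^2}{m}\right).$$

The term $T^2/m$ is the order of the loss of a sample covariance of directly observed Gaussian errors. The $m$ unknown weight vectors together add only $d\ell$. The condition number of $\Gamma$ does not appear. This leads to our main result.

**Theorem 2 (Counterfactual Estimation Error).** *For every $X$, $\Gamma$ and set of weights such that (4) holds, and every non-reference unit $i$, Algorithms 1 and 2 give*
$$\mathcal R_i\le C\left(\frac{d\ell}{T}+\frac Tm\right).$$

For the simplex with $B=O(\sqrt T)$ and $\log n\le T$, the bound is of order $\log T\sqrt{\log n/T}+T/m$. For the sparse class with $B$ polynomial in $T$, it is of order $k\log(en/k)\log T/T+T/m$. The donors may be collinear, and the weights need not be identified.

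The oracle can be much more accurate than SC with the true weights alone. For random-walk errors, the error variance of the latter at date $t$ is $t$ times larger.

**Corollary 1.** *In addition to (4), suppose that the errors are Gaussian. Let $\tau_i$ take values in $\{1,\dots,T-T_1+1\}$, each with probability at most $\kappa/T$. Starting at $\tau_i$, simulate $T_1$ untreated outcomes by drawing from $N(\widehat Y_{i,t},\widehat L_{tt}^2)$ and passing each draw to Algorithm 2. The expected total variation distance between the simulated law and the true conditional law of these outcomes is at most*
$$C\kappa T_1(d\ell/T+T/m)^{1/2}.$$

Hence simulated prediction intervals for a unit's effects, or for their sum, have their nominal coverage up to this error. We next show that the rate in Theorem 2 cannot be improved by more than $\ell$.

**Theorem 3 (Lower Bound).** *Fix $\bar B$, and let $\bar d$ be the value of $d$ at $B=\bar B$. For the simplex, assume $2\sqrt{\log_2n}\le\bar B\le\sqrt n$. For the sparse class, assume $k\le n/2$ and $\bar B\ge2k\sqrt{\log_2n}$. Consider any forecasting rule that uses $X$, the full untreated paths of $m$ other units and the past of unit $i$. There is a Gaussian model with $B\le\bar B$ in which*
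$$\mathcal R_i\ge c\min\left\{1,\frac{\bar d}{T}+\frac Tm\right\}.$$

The construction for the first term can place an unpredictable donor movement at any chosen date. Averaging over dates is therefore unavoidable when $X$ is arbitrary.

Finally, suppose that all $m$ units adopt at $T+1$, and that $Y_{i,T+1}(0)=x_{\rm post}'\theta_i+e_{i,T+1}$. The ATT and its estimator are
$$\delta=\frac1m\sum_i\{Y_{i,T+1}-Y_{i,T+1}(0)\},\qquad \widehat\delta=\frac1m\sum_i\{Y_{i,T+1}-x_{\rm post}'\widehat\theta_i\}.$$
Let $\Theta=(\theta_1,\dots,\theta_m)$ have $s$ nonzero entries.

**Assumption 5.1.** The weights lie in the sparse class, every $\mathcal H_j$ is nonempty, and each donor has nonzero weight for at most $\alpha m$ units.

An analyst who knew $\Gamma$ would choose the contrast of least variance in each $\mathcal H_j$. The resulting noise level is
$$\nu^2=\max_j\min_{h\in\mathcal H_j}h'\Gamma h.$$

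**Theorem 4 (Weight and ATT Estimation Error).** *Under Assumption 5.1, with probability at least $1-1/m$, Algorithm 3 gives zero weight wherever the true weight is zero, and*
$$\max_{i,j}|\widehat\theta_{i,j}-\theta_{i,j}|\le\rho^*:=C\nu\sqrt{\log(mn)}+2^{-K}.$$
*On the same event,*
$$\|\widehat\Theta-\Theta\|_F\le\sqrt s\,\rho^*,\qquad |\widehat\delta-\delta|\le\Big|\frac1m\sum_ie_{i,T+1}\Big|+\frac sm\|x_{\rm post}\|_\infty\,\rho^*.$$

**Corollary 2.** *Let the donor paths be independent $N(0,\Sigma)$ vectors, independent of the errors, for any $\Sigma\succ0$. Let $\lambda_1\le\dots\le\lambda_T$ be the eigenvalues of $\Sigma^{-1}\Gamma$. Suppose that $q=\lceil C_3k^2\log^2(mn)\rceil\le T$ for a sufficiently large constant $C_3$. With probability at least $1-1/m$, every $\mathcal H_j$ is nonempty and*
$$\nu^2\le\frac{2}{\sum_{t\ge q}\lambda_t^{-1}}.$$

For comparison, GLS for one weight, with $\Gamma$ and all other weights known, has expected precision $\sum_t\lambda_t^{-1}$.

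To illustrate, take $\Sigma=I$ and $q=o(T)$. Then $\nu^2=O(1/T)$ for unit white noise plus $T/2$ Gaussian factors of any strength, because half of the eigenvalues equal one. The same holds for any fixed autoregression started at zero, including integrated and explosive ones, because $L^{-1}$ then has bounded norm and constant diagonal.

## 6 Discussion

With enough units, SC can nearly match an oracle that knows the serial covariance, without a model for that covariance. For simplex weights this takes no more convex fits than treating the units separately.

The results have limits. The errors must be independent across units and share one covariance. Theorem 2 concerns most dates and needs reference units that are untreated at those dates. We do not claim a root-$m$ rate for the ATT. The constants are not optimized, and we have not studied numerical performance. Natural next steps are to remove the factor $\ell$, to reduce $k^2$ to $k$ in Corollary 2, and to allow several groups of units with different dynamics.

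# Supplementary Material

## A Proofs

The lemmas used below are stated and proved in Section A.7.

### A.1 Proof of Theorem 1

Multiplying $X$, all $y_i$ and all $g_i$ by $L^{-1}$ leaves the fits (3) and the Stein loss unchanged. We may therefore assume $\Gamma=I$ and $e_i=z_i$. Write $\xi_i=X(\widehat\theta_i-\theta_i)$, so that the residual is $z_i-\xi_i$. Define
$$\Xi_r=\frac1{|J_r|}\sum_{i\in J_r}\xi_i\xi_i',\qquad \Phi_r=\log\det(I+\Xi_r).$$
Since $\|\xi_i\|\le B$, we have $\|\Xi_r\|\le B^2$ and $\Phi_0\le T\ell$.

**Step 1: the upper bound on $\Gamma$ is maintained.** Take $c_1$ from Lemma A.2 and set $\gamma=2/c_1^3$. Call round $r$ successful if
$$S_r\succeq I/\gamma\qquad\text{and}\qquad |J_r|^{-1}\sum_{i\in J_r}z_iz_i'\preceq CI.$$
Let $\mathcal E_r$ be the event that rounds $0,\dots,r$ are successful, and let $\mathcal E=\mathcal E_K$. Since $(z-\xi)(z-\xi)'\preceq2zz'+2\xi\xi'$, on $\mathcal E_r$ we have
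$$I\preceq\Gamma_r\preceq C(I+\Xi_r).\tag{A.1}$$

Condition on the earlier rounds and suppose that $\mathcal E_{r-1}$ holds. The residuals in $J_r$ are independent. Each $\xi_i$ is a function of $z_i+g_i$, and $g_i$ has covariance $\Gamma_{r-1}\succeq I$. Lemmas A.1 and A.2 show that round $r$ fails with probability at most $3e^{-cb}$. The same holds in round 0, where $\xi_i$ is constant. For large $C_0$, a union bound gives $\mathbb P(\mathcal E)\ge1-1/m$.

**Step 2: the potential contracts.** By concavity of $\log\det$,
$$\Phi_r\le\Phi_{r-1}+\operatorname{tr}\{(I+\Xi_{r-1})^{-1}\Xi_r\}-\operatorname{tr}\{(I+\Xi_{r-1})^{-1}\Xi_{r-1}\}.$$
On $\mathcal E_{r-1}$, (A.1) bounds the first trace by
$$C\operatorname{tr}(\Gamma_{r-1}^{-1}\Xi_r)=\frac{C}{|J_r|}\sum_{i\in J_r}\|\xi_i\|^2_{\Gamma_{r-1}^{-1}}.$$
By Lemma A.3, its conditional expectation is at most $Cd$.

For $0<x\le B^2$,
$$\frac{(1+x)\log(1+x)}{x}=\log(1+x)+\frac{\log(1+x)}x\le\ell.$$
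Applied to the eigenvalues of $\Xi_{r-1}$, this shows that the second trace is at least $\Phi_{r-1}/\ell$. Since $\Phi_r\ge0$ and $\mathcal E_r\subset\mathcal E_{r-1}$,
$$\mathbb E(\Phi_r\mathbf 1_{\mathcal E_r})\le(1-1/\ell)\,\mathbb E(\Phi_{r-1}\mathbf 1_{\mathcal E_{r-1}})+Cd.$$
For large $C_1$, condition (4) gives $K\ge\ell\log T$. Hence
$$\mathbb E(\Phi_K\mathbf 1_{\mathcal E})\le T\ell e^{-K/\ell}+Cd\ell\le Cd\ell.\tag{A.2}$$

**Step 3: the Stein loss.** Let $Z$ and $U$ have columns $z_i/\sqrt{|J_K|}$ and $\xi_i/\sqrt{|J_K|}$, for $i\in J_K$. Then $S_K=(Z-U)(Z-U)'$ and $\Xi_K=UU'$. On $\mathcal E$, Lemma A.4 gives
$$\mathcal D(S_K)\le C(\|ZZ'-I\|_F^2+\Phi_K).$$
The innovations have bounded fourth moments and $|J_K|\ge m/2$, so $\mathbb E\|ZZ'-I\|_F^2\le CT^2/m$. Together with (A.2), this proves the theorem. ∎

### A.2 Proof of Theorem 2

The complement of $\mathcal E$ contributes at most $1/m$ to (2). Condition on the reference units and the added noise, and suppose that $\mathcal E$ holds. This does not change the law of $z_i$. We drop the index $i$ and write $\mathcal D=\mathcal D(\widehat\Gamma)$.

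**Step 1: the filter.** Let $H=\widehat L^{-1}L$ and $G=AL=H/(4\sqrt\gamma)$. Both are lower triangular with positive diagonal. Since $\widehat\Gamma\succeq\Gamma/\gamma$, we have $\|G\|\le1/4$, and so $\widehat B\le B$. The inequality $\log x\le x-1$ gives
$$\mathcal D=\|H\|_F^2-T-2\sum_t\log H_{tt}\ge\|H-I\|_F^2.\tag{A.3}$$

**Step 2: a pathwise bound.** Let $F(x)=\eta^{-1}\log\cosh(\eta x)$. Its derivative is $\tanh(\eta x)$, and its second derivative lies in $[0,\eta]$.

The weights $w_t$ are positive, and the choice of $\widehat f_t$ keeps their sum equal to one. Thus $w_{T+1}(\vartheta)/w_1(\vartheta)\le|\mathcal N|$. For $|a|\le1$, convexity gives $\cosh x+a\sinh x\ge e^{ax}$, or equivalently
$$\log(1+a\tanh x)\ge ax-\log\cosh x.$$
It follows that, for every $\vartheta\in\mathcal N$,
$$\sum_t\{\psi_t\cdot(\widehat f_t-f_t^\vartheta)-F(\widehat f_t-f_t^\vartheta)\}\le\eta^{-1}\log|\mathcal N|.$$
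Average over a distribution $\pi$ on $\mathcal N$, and put $\bar f=\sum_\vartheta\pi_\vartheta f^\vartheta$. A second-order expansion of $F$ gives
$$\sum_t\{\psi_t\cdot(\widehat f_t-\bar f_t)-F(\widehat f_t-\bar f_t)\}\le\frac{\log|\mathcal N|}{\eta}+\frac\eta2\sum_\vartheta\pi_\vartheta\|f^\vartheta-\bar f\|^2.\tag{A.4}$$

For the simplex, take $\pi=\theta$. Then $\bar f=AX\theta$, and the right side is at most $\eta^{-1}\log n+\eta\widehat B^2/2\le Cd$.

For the sparse class, let $\pi$ be a point mass with $\|\bar f-AX\theta\|\le1$. A volume comparison gives $|\mathcal N|\le\binom nk(1+2\widehat B)^k$, so the right side is at most $Cd\ell$.

**Step 3: expectations.** Write $(Ay)_t=f_t^*+G_{tt}z_t$, where
$$f_t^*=(AX\theta)_t+\sum_{t'<t}G_{tt'}z_{t'}.$$
Put $u_t=\widehat f_t-f_t^*$ and $v_t=f_t^*-\bar f_t$. Both are determined by $z_1,\dots,z_{t-1}$. By (A.3),
$$\sum_t\mathbb Ev_t^2\le1+\sum_{t'<t}G_{tt'}^2\le1+\mathcal D.$$

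Let $\bar\psi_t(u)=\mathbb E\psi(u-G_{tt}z_t)$. Given the past, term $t$ on the left of (A.4) has expectation
$$\begin{aligned}
&\bar\psi_t(u_t)(u_t+v_t)-F(u_t+v_t)\\
&\quad\ge u_t\bar\psi_t(u_t)-F(u_t)-|v_t|\,|\bar\psi_t(u_t)-\tanh(\eta u_t)|-\eta v_t^2/2\\
&\quad\ge c\min(1,u_t^2)-|v_t|\min(1,|u_t|)-v_t^2/2\\
&\quad\ge(c/2)\min(1,u_t^2)-Cv_t^2.
\end{aligned}$$
The second inequality is Lemma A.5. Summing over $t$ gives
$$\sum_t\mathbb E\min(1,u_t^2)\le C(d\ell+\mathcal D).\tag{A.5}$$

**Step 4: the original scale.** We have $A_{tt}(\widehat Y_t-Y_t^*)=u_t$ and $G_{tt}=A_{tt}\omega_t$. Therefore
$$\min\left\{1,\frac{(\widehat Y_t-Y_t^*)^2}{\omega_t^2}\right\}=\min\left\{1,\frac{u_t^2}{G_{tt}^2}\right\}\le64\gamma\min(1,u_t^2)+\mathbf 1\{H_{tt}<1/2\}.$$
By (A.3), at most $4\mathcal D$ dates have $H_{tt}<1/2$. Sum over $t$, apply (A.5), and then average over $\mathcal E$ using Theorem 1. ∎

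### A.3 Proof of Corollary 1

Given a common past, the true and simulated one-step laws are $N(Y_t^*,\omega_t^2)$ and $N(\widehat Y_t,\widehat L_{tt}^2)$. Recall that $H_{tt}=\omega_t/\widehat L_{tt}$. Changing first the mean and then the variance bounds their total variation distance by
$$a_t=\min\{1,|\widehat Y_t-Y_t^*|/\omega_t\}+C\min\{1,|H_{tt}-1|\}.$$
Theorems 1 and 2, (A.3) and the Cauchy–Schwarz inequality give
$$T^{-1}\sum_t\mathbb Ea_t\le C(d\ell/T+T/m)^{1/2}.$$
Couple the two paths maximally at each step until they first differ. The expected distance between their laws is then at most $\mathbb E\sum_{t=\tau_i}^{\tau_i+T_1-1}a_t$, with $a_t$ evaluated along the true untreated path. The date $\tau_i$ is independent of the $a_t$, and each $t$ lies in this window with probability at most $\kappa T_1/T$. ∎

### A.4 Proof of Theorem 3

We prove the two terms separately, in each case by bounding the average risk under a prior.

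**The term $T/m$.** Take $X=0$ and $p=\lfloor T/2\rfloor$. Let the first $p$ errors of each unit $j$ form a standard Gaussian vector $\zeta_j$. For $t>p$, let
$$e_{j,t}=\phi_t'\zeta_j+z_{j,t},$$
where the $\phi_t$ are independent $N(0,I/m)$ vectors. Then $\omega_t=1$ and $Y_{i,t}^*=\phi_t'\zeta_i$.

Given the forecaster's information at $t$, the vector $\phi_t$ is Gaussian with covariance $(mI+W)^{-1}$. Here $W=\sum_j\zeta_j\zeta_j'$, with the sum over the $m$ other units. By the Cauchy–Schwarz inequality, $Y^*_{i,t}$ has posterior variance
$$v=\zeta_i'(mI+W)^{-1}\zeta_i\ge\frac{\|\zeta_i\|^2}{m+\zeta_i'W\zeta_i/\|\zeta_i\|^2}.$$
The right side is distributed as $\chi_p^2/(m+\chi_m^2)$, with independent chi-squared variables. It exceeds $p/(6m)$ with probability at least $c$. Any estimate of a Gaussian variable with variance $v$ has expected capped squared error at least $c\min(1,v)$. Summing over $t>p$ gives $\mathcal R_i\ge c\min(1,T/m)$.

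**The term $\bar d/T$.** Take $\Gamma=I$. For the simplex, set $k=\lfloor\bar B/(2\sqrt{\log_2n})\rfloor\ge1$. In both cases let $p=\lfloor\log_2(n/k)\rfloor\ge1$.

Form $k$ groups of $2^p$ donors, and assign consecutive disjoint blocks of $p$ dates to the groups. On its block, a group's donors run through all patterns in $\{-k,k\}^p$. All other entries of $X$ are zero, and dates beyond $T$ are discarded. Then $B\le2k\sqrt p\le\bar B$.

Independently for every unit, put weight $1/k$ on one uniformly chosen donor in each group. These weights belong to both classes. For $t\le\min(T,kp)$, the value $Y^*_{i,t}$ is a uniform sign, independent of the forecaster's information. Its expected capped loss is at least $1/2$. Thus $\mathcal R_i\ge\min(1,kp/T)/2$.

For the sparse class, $kp\ge ck\log(en/k)$. For the simplex, $k\le\sqrt n/2$ gives $p\ge(\log_2n)/2$, and so $kp\ge c\bar B\sqrt{\log n}\ge c\bar d$. ∎

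### A.5 Proof of Theorem 4

**Step 1: a good event.** Apply Lemma A.1, using Lemma A.2 with $\xi=0$. With $a=c_1^2/8$, each batch $J$ satisfies
$$\frac1b\sum_{i\in J}|h'e_i|\ge4a\|h\|_\Gamma,\qquad \frac1b\sum_{i\in J}(h'e_i)^2\le C\|h\|_\Gamma^2\qquad\text{for all }h,\tag{A.6}$$
except with probability $3e^{-cb}$. Choose $\alpha$ small. By the Cauchy–Schwarz inequality, any $2\alpha b$ terms then contribute at most $a\|h\|_\Gamma$ to the first average.

By Hoeffding's inequality for sampling without replacement, a given donor has at most $2\alpha b$ users in a given batch, except with probability $e^{-2\alpha^2b}$.

The contrasts $h_j$ of a round depend only on the batches used up to that round. Hence each unit that is updated in that round satisfies
$$|h_j'e_i|\le\sigma\sqrt{8\log(mn)}\,\|h_j\|_\Gamma,\tag{A.7}$$
except with probability $2(mn)^{-4}$. For large $C_0$, all these statements hold together, in both runs of the algorithm, with probability at least $1-1/m$.

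**Step 2: induction.** Let $\Delta_i=\theta_i-\widehat\theta_i$. We claim that, at the start of each round, every unit not in an earlier batch has
$$\operatorname{supp}\widehat\theta_i\subset\operatorname{supp}\theta_i,\qquad\|\Delta_i\|_\infty\le\rho.$$
This is true initially. Under this hypothesis, for every $h\in\mathcal H_j$,
$$|h'\widehat e_i-h'e_i-\Delta_{i,j}|\le\mu k\rho.\tag{A.8}$$
At most $2\alpha b$ units of the current batch have $\Delta_{i,j}\ne0$. Separating them from the others gives
$$\frac1b\sum_{i\in J}|h_j'e_i+\Delta_{i,j}|\ge\frac1b\sum_{i\in J}|\Delta_{i,j}|+2a\|h_j\|_\Gamma.$$
Now compare $h_j$ with the least-variance element of $\mathcal H_j$. By the optimality of $h_j$, (A.6) and (A.8), the left side is at most
$$\frac1b\sum_{i\in J}|\Delta_{i,j}|+C\nu+2\mu k\rho.$$
Therefore
$$\|h_j\|_\Gamma\le C(\nu+\mu k\rho).\tag{A.9}$$

To bound $\widehat\nu_j$ from above, omit the users of donor $j$ instead of the largest terms. To bound it from below, omit both sets. Then (A.6) and (A.8) give
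$$2a\|h_j\|_\Gamma-\mu k\rho\le\widehat\nu_j\le C\|h_j\|_\Gamma+\mu k\rho.\tag{A.10}$$
For large $C_2$, (A.7), (A.8) and the lower bound in (A.10) show that every updated unit has
$$|\widehat\theta_{i,j}+h_j'\widehat e_i-\theta_{i,j}|\le\rho^+/2.$$
Thresholding therefore removes all coordinates with $\theta_{i,j}=0$ and leaves errors of at most $\rho^+$. This proves the claim for the next round.

**Step 3: contraction.** By (A.9) and (A.10), for small $c_2$,
$$\rho^+\le C\sqrt{\log(mn)}\,(\nu+\mu k\rho)\le C\nu\sqrt{\log(mn)}+\rho/2.$$
Iterating $K$ times from $\rho=1$ gives $\rho^*$. The matrix $\widehat\Theta-\Theta$ has at most $s$ nonzero entries, and
$$\widehat\delta-\delta=\frac1m\sum_i(e_{i,T+1}+x_{\rm post}'\Delta_i).$$
The remaining two bounds follow. ∎

### A.6 Proof of Corollary 2

The quantity $\nu$ is unchanged by an invertible linear transformation of time. We may therefore take $\Sigma=I$ and $\Gamma=\operatorname{diag}(\lambda_t)$. Put
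$$W=\operatorname{diag}\{1/\max(\lambda_t,\lambda_q)\},\qquad h_j=\frac{Wx_j}{x_j'Wx_j}.$$
Then $h_j'x_j=1$, $W\Gamma W\preceq W$ and $\operatorname{tr}W\ge q\|W\|$.

Lemma 1 of Laurent and Massart (2000) states that
$$\mathbb P(x_j'Wx_j\le\operatorname{tr}W-2\|W\|_F\sqrt u)\le e^{-u}\qquad\text{for }u>0.$$
Since $\|W\|_F^2\le(\operatorname{tr}W)^2/q$, we have $x_j'Wx_j\ge\operatorname{tr}W/2$ except with probability $e^{-q/16}$. On this event,
$$h_j'\Gamma h_j\le\frac2{\operatorname{tr}W}\le\frac{2}{\sum_{t\ge q}\lambda_t^{-1}},\qquad\|h_j\|^2\le\frac2q.$$
Given $x_j$, the variable $h_j'x_{j'}$ is $N(0,\|h_j\|^2)$ for $j'\ne j$. Its absolute value exceeds $4\sqrt{\log(mn)/q}$ with probability at most $2(mn)^{-4}$. For large $C_3$ this level is at most $\mu$, and a union bound completes the proof. ∎

### A.7 Auxiliary Results

An *innovation vector* is a vector in $\mathbb R^T$ whose coordinates satisfy Assumption 3.3.

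**Lemma A.1.** *Let $v_1,\dots,v_N\in\mathbb R^T$ be independent, with $N\ge CT$, and let $c_1$ be as in Lemma A.2.*

*(a) Suppose that $\mathbb P(|u'v_i|\ge c_1)\ge c_1$ for all $i$ and all unit vectors $u$. With probability at least $1-e^{-cN}$, every unit vector $u$ has $|u'v_i|\ge c_1$ for at least $c_1N/2$ indices.*

*(b) If the $v_i$ are innovation vectors, then $N^{-1}\sum_iv_iv_i'\preceq CI$ with probability at least $1-2e^{-N}$.*

**Proof.** The sets $\{v:|u'v|\ge c_1\}$ are unions of two half-spaces, so they form a class of VC dimension at most $CT$. Symmetrization and the VC entropy bound show that the largest deviation of an empirical frequency from its mean has expectation at most $C\sqrt{T/N}$. This is Theorem 8.3.23 of Vershynin (2018), whose proof uses only independence. The bounded differences inequality then gives (a).

By Theorem 4.4.5 of the same book, a $T\times N$ matrix with independent centered sub-Gaussian entries has norm at most $C(\sqrt T+\sqrt N+x)$ with probability at least $1-2e^{-x^2}$. Taking $x=\sqrt N$ gives (b). ∎

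**Lemma A.2.** *There is $c_1\in(0,1)$ with the following property. Let $z$ be an innovation vector, and let $g\sim N(0,Q)$ be independent of $z$, with $Q\succeq I$. For every measurable $\mathbb R^T$-valued function $\xi$ of $z+g$ and every unit vector $u$,*
$$\mathbb P\{|u'(z-\xi)|\ge c_1\}\ge c_1.$$

**Proof.** Write $g=g^1+g^2$, with independent $g^1\sim N(0,I)$ and $g^2\sim N(0,Q-I)$. For each $t$, use fresh randomness to draw $\tilde z_t$ from the conditional law of $z_t$ given $z_t+g^1_t$. Then $(\tilde z,\xi)$ and $(z,\xi)$ have the same law. The differences $z_t-\tilde z_t$ are independent and centered, with fourth moments at most $C$.

Let $\varphi$ be the standard normal density and $p$ the density of $z_t+g_t^1$. Relative to the product of its marginals, the pair $(z_t,\tilde z_t)$ has density
$$\int\frac{\varphi(y-a)\varphi(y-\tilde a)}{p(y)}\,dy\ge\left\{\int\sqrt{\varphi(y-a)\varphi(y-\tilde a)}\,dy\right\}^2=e^{-(a-\tilde a)^2/4}$$
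at $(a,\tilde a)$, by the Cauchy–Schwarz inequality. Let $D$ be the difference of two independent copies of $z_t$. Jensen's inequality, under the law of $D$ tilted by $D^2/2$, gives
$$\mathbb E(z_t-\tilde z_t)^2\ge\mathbb E(D^2e^{-D^2/4})\ge2\exp(-\mathbb ED^4/8)\ge c.$$
Thus $u'(z-\tilde z)$ has second moment at least $c$ and fourth moment at most $C$. For small $c_1$, the Paley–Zygmund inequality gives $\mathbb P\{|u'(z-\tilde z)|\ge2c_1\}\ge2c_1$. On this event, one of $|u'(z-\xi)|$ and $|u'(\tilde z-\xi)|$ is at least $c_1$. These two variables have the same law. ∎

**Lemma A.3.** *Let $0\prec V\preceq I$ and $\theta\in\mathcal C$. Let $z$ be an innovation vector and $g\sim N(0,V^{-1})$ be independent of $z$. If $\widehat\theta$ minimizes $\|X\theta+z+g-X\vartheta\|_V$ over $\vartheta\in\mathcal C$, then $\mathbb E\|X(\widehat\theta-\theta)\|_V^2\le Cd$, where $d$ is computed with $\Gamma=I$.*

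**Proof.** Put $\zeta=V^{1/2}(z+g)$ and $v=V^{1/2}X(\widehat\theta-\theta)$. For every unit vector $u$, the variable $u'\zeta$ is sub-Gaussian with variance proxy $\sigma^2+1$. Optimality gives $\|v\|^2\le2\zeta'v$.

For the simplex, $v$ lies in the convex hull of the $n$ fixed vectors $V^{1/2}(x_j-X\theta)$, each of norm at most $B$. The sub-Gaussian maximal inequality gives $\mathbb E\|v\|^2\le CB\sqrt{\log n}$.

For the sparse class, $v$ lies in one of $\binom nk$ fixed subspaces of dimension at most $k+1$. Take a $1/2$-net of the unit sphere of each. Then $\|v\|\le4\max_u|u'\zeta|$, where the maximum is over at most $\binom nk5^{k+1}$ unit vectors. Hence $\mathbb E\|v\|^2\le Ck\log(en/k)$. ∎

**Lemma A.4.** *Let $\Gamma=I$, and let $Z,U$ be $T\times N$ matrices with $\|Z\|\le C$ and $S=(Z-U)(Z-U)'\succeq I/\gamma$. Then*
$$\mathcal D(S)\le C\{\|ZZ'-I\|_F^2+\Phi\},\qquad\text{where }\Phi=\log\det(I+UU').$$

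**Proof.** Let $\varsigma_t(\cdot)$ denote the $t$th largest singular value. Then $\mathcal D(S)=\sum_tf\{\varsigma_t(Z-U)\}$, with $f(x)=x^{-2}+2\log x-1$. For $x\ge\gamma^{-1/2}$,
$$f(x)\le C(x-1)^2\qquad\text{and}\qquad f(x)\le\gamma+2\log x.$$

Split the singular value decomposition as $U=U_1+U_2$, where $U_1$ contains the $q$ singular values that exceed one. Then
$$q+\|U_2\|_F^2=\sum_t\min\{1,\varsigma_t(U)^2\}\le\Phi/\log2.$$
Put $a_t=\varsigma_t(Z-U_2)$. Mirsky's inequality gives $\sum_t\{a_t-\varsigma_t(Z)\}^2\le\|U_2\|_F^2$. Since $|x-1|\le|x^2-1|$ for $x\ge0$,
$$\sum_t(a_t-1)^2\le2\|ZZ'-I\|_F^2+2\|U_2\|_F^2.$$

The matrix $U_1$ has rank $q$. For $q<t\le T-q$, Weyl's inequalities therefore give $a_{t+q}\le\varsigma_t(Z-U)\le a_{t-q}$. By the first bound on $f$, these indices contribute at most $C\sum_t(a_t-1)^2$.

At most $2q$ indices remain. Each has $\varsigma_t(Z-U)\le C+\varsigma_t(U)$, so by the second bound it contributes at most $C+\log\{1+\varsigma_t(U)^2\}$. Their total is at most $Cq+\Phi$. ∎

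**Lemma A.5.** *There is $\eta_0\in(0,1/2]$ with the following property. Let $z$ be a scalar innovation, $0<\beta\le1/4$, $0<\eta\le\eta_0$ and $\bar\psi(u)=\mathbb E\psi(u-\beta z)$. For all real $u$,*
$$u\bar\psi(u)-\eta^{-1}\log\cosh(\eta u)\ge c\min(1,u^2),\qquad|\bar\psi(u)-\tanh(\eta u)|\le\min(1,|u|).$$

**Proof.** By symmetry of $z$, the function $\bar\psi$ is odd, so take $u\ge0$. It is also nondecreasing and 1-Lipschitz. Both $\bar\psi(u)$ and $\tanh(\eta u)$ therefore lie in $[0,\min(1,u)]$, which proves the second claim.

We next show that $\bar\psi(u)\ge\tanh(\eta_0u)$. There is $u_0\ge1$, depending only on $\sigma$, such that for $u\ge u_0$,
$$1-\bar\psi(u)\le2\mathbb P(\beta z>u-1)\le2e^{-8(u-1)^2/\sigma^2}\le e^{-u}\le1-\tanh(u/2).$$
Set $\eta_0=3/(8u_0)$. On $[0,1/2]$, the slope of $\bar\psi$ is at least $\mathbb P(|z|<2)\ge3/4$. Hence, for $u\le u_0$,
$$\bar\psi(u)\ge\tfrac34\min(u,1/2)\ge\eta_0u\ge\tanh(\eta_0u).$$

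Finally,
$$\begin{aligned}
u\bar\psi(u)-\eta^{-1}\log\cosh(\eta u)&\ge u\tanh(\eta_0u)-\int_0^u\tanh(\eta_0x)\,dx\\
&=\int_0^u\frac{\eta_0x}{\cosh^2(\eta_0x)}\,dx\ \ge\ c\min(1,u^2).\qquad∎
\end{aligned}$$
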